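# Tight Bounds on the Order of Convergence of Black-Box Methods at Non-Degenerate Non-Smooth Minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the highest order of convergence τ, counted per oracle call, that a method can attain from values and single subgradients. The objective is convex, and near its minimizer it is a smooth function plus a sublinear function of a smooth map, under the standard non-degeneracy conditions. Suppose that it has a kink in v ≥ 1 directions and is smooth in the remaining u. We prove that ln τ is within absolute constant factors of ln(u+2)/((u+1)(v+1)). The leading constant is found for u → ∞ and for u = 0, v → ∞. For a line search at a kink the optimal order is exactly √3. The error lower bounds apply to randomized methods with unlimited memory, and hold almost surely for a random maximum of analytic strongly convex functions.

**Key–Words:** Non-smooth optimization, convex optimization, black-box minimization, order of convergence, line search, lower bounds

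## 1 Introduction

Let $f$ be a finite convex function on $\mathbb R^n$ that attains its minimum. The problem

$$\min_{x\in\mathbb R^n} f(x)=f(x^*) \tag{1}$$

is to be solved with a black-box oracle. A call at $x$ returns $f(x)$ and one subgradient, chosen by the oracle.

Without further assumptions, linear convergence is the best possible [1]. Many applications, however, have a smooth structure that the oracle does not disclose. Vorontsova's separating plane method with clipping [2], which develops Nurminski's method [3], meets this structure twice. Its clipping step calls a version of the line search [4], for which quadratic convergence is stated. Both of its test functions are smooth along a manifold through the minimizer and have a kink across it. This raises the question of what order per oracle call is possible on such functions, on a line and in $\mathbb R^n$.

Superlinear line searches go back to Lemaréchal and Mifflin [5]. In several variables, the VU-algorithm [6] gives superlinear convergence of the serious steps. The bundle Newton method [7] uses Hessians of the smooth pieces. Gebken and Ulbrich [8] obtain superlinear rates in oracle calls, but need derivatives beyond the first unless the minimum is sharp. Charisopoulos and Davis [9] obtain such rates from first-order information when the minimum is sharp and its value is known. For minima that are not sharp, linear and nearly linear first-order methods are given in [10] and [11].

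Limits on the order are classical for smooth equations; see Brent, Winograd and Wolfe [12] for one variable and Woźniakowski [13] for several. We know of no corresponding limits for the non-smooth classes above.

Let $v\ge1$ be the dimension of $\partial f(x^*)$, and let $u=n-v$. For the non-degenerate class defined in Sect. 2, we prove that the optimal order satisfies

$$\ln\tau(u,v)\asymp\frac{\ln(u+2)}{(u+1)(v+1)} \tag{2}$$

with absolute constants. Thus the costs of the smooth and the non-smooth directions multiply. For the worst $v$, doubling the number of correct digits takes about $(\ln 2)\,n^2/(4\ln n)$ calls. The secant method for smooth problems needs about $(\ln 2)\,n/\ln n$. We also show that $\tau(u,v)\le\sqrt3$ always, with equality on a line. Hence a statement of quadratic convergence on any of these classes must count iterations that contain more than one call.

The algorithm combines known ingredients: reduction to the active manifold [6], one sample for each piece [7, 10], and Wolfe's secant method [14] with points kept in general position. The lower bound perturbs the objective by polynomials vanishing at earlier queries, as in [12], and uses Gaussian conditioning on adaptive information [15]. Its new elements are a sliding family of hyperplanes that provably stay away from the solution, and a reduction to the least frequently queried piece.

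Sect. 2 defines the class and the algorithm. Sect. 3 contains the theorems and their proofs. Sect. 4 evaluates the bounds for the dimensions of the two test problems of [2], and Sect. 5 lists the remaining questions.

## 2 Algorithm

Throughout, $n=u+v$, $u\ge0$, $v\ge1$ and $m=v+1$. Norms are Euclidean.

**Definition 1.** The class $\mathcal F(u,v)$ consists of the finite convex functions on $\mathbb R^n$ that, near some point $x^*$, have the form

$$f(x)=\max_{\kappa\in K}\{h(x)+\kappa\cdot F(x)\}. \tag{3}$$

Here $K\subset\mathbb R^v$ is compact and convex with $0\in\operatorname{int}K$, and $h,F$ are $C^\infty$. We require that $F(x^*)=0$, $\operatorname{rank}DF(x^*)=v$ and $\nabla h(x^*)=0$, and that $\nabla^2h(x^*)$ is positive definite on $\ker DF(x^*)$.

These are convex functions of Shapiro's decomposable class [16] under non-degeneracy, strict complementarity and second-order sufficiency. The multiplier has been shifted to the origin.

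The main example is $f=\max_{0\le i\le v}f_i$. Suppose that all pieces are smooth, strongly convex and active at $x^*$. Suppose also that their gradients there are affinely independent, and that $\sum\lambda_i\nabla f_i(x^*)=0$ with $\lambda_i>0$ and $\sum\lambda_i=1$. Then (3) holds with

$$h=\sum\lambda_if_i,\qquad F=(f_i-f_0)_{i\ge1},\qquad K=\Big\{\kappa:\ \kappa_i\ge-\lambda_i,\ \sum\kappa_i\le\lambda_0\Big\}.$$

Split the coordinates as $x=(y,z)\in\mathbb R^u\times\mathbb R^v$. Call the splitting *admissible* if $D_zF(x^*)$ is invertible; at least one splitting is. For an admissible splitting, the set $\{F=0\}$ is locally a graph $z=\zeta(y)$. Put $\phi(y)=h(y,\zeta(y))$. Then $\nabla\phi(y^*)=0$, and $H=\nabla^2\phi(y^*)$ is positive definite.

Since $0\in\operatorname{int}K$ and $\nabla h(x^*)=0$, there is $c>0$ such that

$$f(y,z)\ge\phi(y)+c\,\|z-\zeta(y)\| \tag{4}$$

near $x^*$. In particular, $x^*$ is the unique solution of (1). By the subdifferential formula for a maximum, each answer near $x^*$ is the value and gradient of $h+\kappa\cdot F$ for some maximizing $\kappa$.

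**Definition 2.** A *method* chooses each query, and an estimate $\hat x_N$ after $N$ calls, as Borel functions of the previous answers. It knows $u$ and $v$ and uses exact real arithmetic. A randomized method may also use an independent random seed. A method *attains order* $\tau>1$ if, for every $f\in\mathcal F(u,v)$ and every oracle for $f$,

$$\|\hat x_N-x^*\|\le\exp(-\tau^N)\quad\text{for all sufficiently large }N$$

(almost surely, if it is randomized). The supremum of the attainable orders is $\tau(u,v)$.

This is the usual R-order. Asymptotically, $\ln2/\ln\tau$ calls double the number of correct digits.

Put $\alpha_0=2$ and $\beta_0=3$. For $u\ge1$, let $\alpha_u$ and $\beta_u$ be the roots greater than one of

$$\alpha^{u+1}(\alpha-1)=2-\alpha,\qquad \beta^{u-1}(\beta-1)=2. \tag{5}$$

The algorithm works in rounds of $m$ calls. In the language of [2, 3], a round produces $m$ points on the graph of the conjugate function $f^*$. The normals of the planes through these points locate the kink. An affine combination of the same points approximates $\nabla\phi$. This gives the following **algorithmic scheme**.

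**Step 0. Initialization.** Fix $1<t<\alpha_u$. Put $\mu=1$ if $u=0$. Otherwise choose $\mu$ with

$$1+t^u(t-1)<\mu<2/t, \tag{6}$$

which is possible by (5). Take a splitting, a starting point $q=(y_0,z_0)$ and $\varepsilon\in(0,1)$. Define $\varepsilon_k=\varepsilon^{t^k}$ and $\eta_k=\varepsilon_k^{\mu}$. Set $k:=0$.

**Step 1. Sampling.** For $i=0,\dots,v$, call the oracle at $x^{(i)}=(y_k,z_k+\eta_kd_i)$, and let $g_i=(g_i^y,g_i^z)$ be the subgradient returned. The $d_i\in\mathbb R^v$ are unit vectors, and $d_0$ is arbitrary. For $i\ge1$, choose $d_i$ orthogonal to $g_j^z-g_0^z$ for $1\le j<i$, with $d_i\cdot g_0^z\le0$. Put

$$L_i(x)=f(x^{(i)})+g_i\cdot(x-x^{(i)}).$$

**Step 2. Reduced gradient.** Solve $\sum\lambda_i=1$, $\sum\lambda_ig_i^z=0$, with no sign restrictions. Put $G_k=\sum\lambda_ig_i^y$.

**Step 3. Secant step.** If $k\le u$, put $c_{k+1}=y_0$. Otherwise find the matrix $B_k$ from

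$$B_k(y_j-y_k)=G_j-G_k,\qquad j=k-u,\dots,k-1,$$

and put $c_{k+1}=y_k-B_k^{-1}G_k$. Set $y_{k+1}=c_{k+1}+\varepsilon_{k+1}e_{k+1}$, where $e_1,e_2,\dots$ runs cyclically through the coordinate vectors of $\mathbb R^u$.

**Step 4. Return to the kink.** Find $z_{k+1}$ from $L_0(y_{k+1},z)=\dots=L_v(y_{k+1},z)$. Increase $k$ and go to Step 1.

For $u=0$, Steps 2 and 3 are omitted.

For $n=1$ there is a faster **line search**, with one call per round. Fix $1<t<\sqrt3$ and an integer $r$ such that

$$2\sum_{j=0}^{r-1}t^{-2j}>t^2. \tag{7}$$

Round $k\ge0$ queries $c_k+(-1)^k\varepsilon_k$, where $c_0=\dots=c_{2r-1}=q$. For $k\ge2r-1$, form two Hermite interpolants of degree at most $2r-1$. One uses the last $r$ even rounds and the other the last $r$ odd rounds. Let $c_{k+1}$ be their unique crossing point in $[c_k-\varepsilon_k,c_k+\varepsilon_k]$.

Both schemes are made global by a **restart rule**. Let $q_1,q_2,\dots$ be dense in $\mathbb R^n$. Enumerate all triples consisting of a splitting, a number $\varepsilon\in\{1/2,1/3,\dots\}$ and a starting point $q_j$, and try them in turn. By round $k$ of an attempt, also evaluate $f(q_j)$ for $j\le\sqrt k$. Abandon the attempt if a step is undefined, or if a point $x$ of a round $k\ge1$ violates

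$$\|x-x'\|\le\varepsilon_{k-1}^{1/2},\qquad f(x)\le f(q_j)+\varepsilon_k^{1/2} \tag{8}$$

for some point $x'$ of round $k-1$ or some $j\le\sqrt k$. The estimate $\hat x_N$ is a point of the last completed round, or the origin if there is none yet. This crude rule is enough for determining the order. We do not estimate the number of calls made before the last restart.

## 3 Convergence Analysis

**Theorem 1.** *For all $u\ge0$ and $v\ge1$,*

$$\alpha_u\le\tau(u,v)^{\,v+1}\le\beta_u. \tag{9}$$

*In particular, (2) holds with absolute constants. Moreover:*

*(a) as $u\to\infty$, uniformly in $v$,*

$$\ln\tau(u,v)=\frac{\ln u-\ln\ln u+O(1)}{u\,(v+1)};$$

*(b) $\tau(0,n)^{\,n+1}=2+O\big(\sqrt{\ln n/n}\big)$ as $n\to\infty$;*

*(c) $\tau(0,1)=\sqrt3$.*

This follows from the next two theorems.

**Theorem 2.** *With the restart rule and a suitable $t$, the scheme of Steps 0–4 attains any given order $\tau<\alpha_u^{1/m}$ on $\mathcal F(u,v)$. The line search attains any given order $\tau<\sqrt3$ on $\mathcal F(0,1)$.*

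**Theorem 3.** *There is a probability distribution on functions $f=\max_{0\le i\le v}f_i\in\mathcal F(u,v)$, with real-analytic strongly convex pieces, that has the following property. Let the oracle return the gradient of the first active piece. Then for every deterministic or randomized method, almost surely, for all sufficiently large $N$,*

$$\|\hat x_N-x^*\|\ge\exp\big(-(u+1)N^2\beta_u^{N/m}\big). \tag{10}$$

*If $u=0$ and $n$ is large, then under the same terms*

$$\|\hat x_N-x^*\|\ge\exp\big(-nN^2\sigma_n^{N+1}\big), \tag{11}$$

*where $\sigma_n>1$ satisfies $\sigma_n^{\,n+1}=2+O(\sqrt{\ln n/n})$.*

*Proof of Theorem 1.* Theorems 2 and 3 give (9), (b) and (c). Let $\rho$ be $\ln\alpha_u$ or $\ln\beta_u$. By (5), $\rho\to0$ as $u\to\infty$, and $\rho e^{u\rho}$ tends to $1$ or $2$, respectively. Hence $u\rho=\ln u-\ln\ln u+O(1)$. This proves (a). Since $\alpha_u>1$ for every $u$, it also proves (2). □

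### 3.1 Proof of Theorem 2

In this subsection, constants depend on $f$ and on the fixed parameters $t,\mu,r$. They do not depend on $k$, $\varepsilon$ or $q$.

**Lemma 1.** *Let the splitting be admissible. There is $\vartheta\in(0,1/(4n)]$ with the following property. Suppose that $y_k,y_{k+1}$ are close to $y^*$, that $\eta_k$ is small, and that $\|z_k-\zeta(y_k)\|\le\vartheta\eta_k$. Then the systems in Steps 2 and 4 are uniquely solvable, and*

$$G_k=\nabla\phi(y_k)+O(\eta_k),\qquad z_{k+1}=\zeta(y_{k+1})+O\big(\|y_{k+1}-y_k\|^2+\eta_k^2\big). \tag{12}$$

*Proof.* Put $\bar x=(y_k,\zeta(y_k))$, and let $M$ bound the subgradients near $x^*$. Convexity and (4) give

$$g_i\cdot(x^{(i)}-\bar x)\ge f(x^{(i)})-f(\bar x)\ge c(1-\vartheta)\eta_k .$$

Hence $d_i\cdot g_i^z\ge c(1-\vartheta)-M\vartheta\ge c/2$ if $\vartheta$ is small enough.

Let $b_i=g_i^z-g_0^z$. By the choice of $d_i$, the distance from $b_i$ to the span of $b_1,\dots,b_{i-1}$ is at least $d_i\cdot b_i\ge c/2$. Thus the matrix $(b_1,\dots,b_v)$ has bounded entries and determinant at least $(c/2)^v$ in absolute value. Its inverse is therefore bounded. Both systems are uniquely solvable, and the $\lambda_i$ are bounded.

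Let $T$ be the Jacobian of $y\mapsto(y,\zeta(y))$ at $y_k$. Then $DF(\bar x)T=0$ and $T^{\mathsf T}\nabla h(\bar x)=\nabla\phi(y_k)$. For some $\kappa_i\in K$ we have

$$g_i=\nabla h(\bar x)+DF(\bar x)^{\mathsf T}\kappa_i+O(\eta_k).$$

So $T^{\mathsf T}g_i=\nabla\phi(y_k)+O(\eta_k)$ for each $i$. Since $G_k=T^{\mathsf T}\sum\lambda_ig_i$, the first estimate follows.

The function $L_i$ is the linearization of $h+\kappa_i\cdot F$ at $x^{(i)}$. At $x'=(y_{k+1},\zeta(y_{k+1}))$ we have $F(x')=0$, so

$$L_i(x')=h(x')+O(\|y_{k+1}-y_k\|^2+\eta_k^2).$$

The $z$-gradient of $L_i-L_0$ is $b_i$, and the second estimate follows. □

**Lemma 2.** *Take an admissible splitting and a sufficiently small $\varepsilon$. For all $q$ in a neighborhood of $x^*$, which depends on $\varepsilon$, each of the two schemes is well defined. All points of its round $k$ lie within $O(\varepsilon_k)$ of $x^*$.*

*Proof. Case 1: Steps 0–4.* We prove by induction that

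$$\|y_k-y^*\|\le2\varepsilon_k,\qquad \|z_k-\zeta(y_k)\|\le\vartheta\eta_k,\qquad \|c_k-y^*\|\le\vartheta\varepsilon_k, \tag{13}$$

the last inequality being required for $k\ge1$. Choose $q$ so close to $x^*$ that (13) holds for $k=0$ and $\|y_0-y^*\|\le\vartheta\varepsilon_{u+1}$. This settles the last inequality for $k\le u+1$.

Suppose that (13) holds up to $k$, where $k\ge u+1$ and $u\ge1$. For $k-u\le j<k$,

$$\|(y_j-y_k)/\varepsilon_j-e_j\|\le\vartheta+2\varepsilon^{t-1}.$$

For small $\varepsilon$, the matrix with columns $(y_j-y_k)/\varepsilon_j$ is therefore within $1/2$ of a permutation matrix. By (12) and $\mu<2$,

$$G_j-G_k=H(y_j-y_k)+O(\varepsilon_j^\mu).$$

It follows that $B_k$ is well defined and $\|B_k-H\|=O(\varepsilon_{k-u}^{\mu-1})$. In particular, $B_k^{-1}$ is bounded. Also $G_k=H(y_k-y^*)+O(\varepsilon_k^\mu)$, so

$$\|c_{k+1}-y^*\|=O\big(\varepsilon_k\varepsilon_{k-u}^{\mu-1}+\varepsilon_k^\mu\big)=O\big(\varepsilon_k^{\,1+(\mu-1)t^{-u}}\big).$$

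By (6) this exponent exceeds $t$. For small $\varepsilon$ the bound is at most $\vartheta\varepsilon_{k+1}$.

The last inequality in (13) implies the first. Finally, for every $k$ and $u$, (12) gives

$$\|z_{k+1}-\zeta(y_{k+1})\|=O(\varepsilon_k^2)=O(\varepsilon_{k+1}^{2/t}).$$

This is at most $\vartheta\eta_{k+1}$ because $\mu<2/t$. The induction is complete. Since $\eta_k\le\varepsilon_k$, (13) gives the assertion.

*Case 2: the line search.* Near $x^*$ we have $f=\max\{f_-,f_+\}$, with smooth pieces and $f_-'(x^*)<0<f_+'(x^*)$. We prove that $|c_k-x^*|\le\varepsilon_k/2$. For $k\le2r-1$ this holds if $q$ is close enough to $x^*$.

Suppose it holds up to $k\ge2r-1$. Then the even rounds sample $f_+$ and the odd rounds sample $f_-$. The nodes are distinct, and the node of round $j$ is within $2\varepsilon_j$ of $x^*$.

The divided differences of $f_\pm$ are bounded, so the interpolants $P_\pm$ have bounded second derivatives near $x^*$. Therefore $P_\pm'=f_\pm'(x^*)+O(\varepsilon)$ within distance $2\varepsilon$ of $x^*$. The Hermite remainder formula and (7) give

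$$|P_+(x^*)-P_-(x^*)|=O\Big(\prod_{j=0}^{r-1}\varepsilon_{k-1-2j}^2\Big)=O(\varepsilon_{k+1}^{\,a})$$

for some $a>1$. So, for small $\varepsilon$, the prescribed interval contains exactly one crossing point, and this point is within $\varepsilon_{k+1}/2$ of $x^*$. □

*Proof of Theorem 2.* By Lemma 2, some triple gives an attempt that always satisfies (8). Hence there is a first attempt that is never abandoned, and finitely many calls precede it.

In that attempt, the first inequality in (8) shows that the points of round $k$ are within $O(\varepsilon_k^{1/2})$ of a limit. By the second inequality, the value of $f$ at the limit is at most $f(q_j)$ for every $j$. So the limit is $x^*$.

After $N$ calls, $N/m-O(\sqrt N)$ rounds have been completed, or $N-O(\sqrt N)$ for the line search. It remains to choose $t>\tau^m$, or $t>\tau$, respectively. □

### 3.2 Proof of Theorem 3

In this subsection, constants depend only on $n$. Let $a_0,\dots,a_v\in\{0\}\times\mathbb R^v$ be unit vectors forming a regular simplex centered at the origin. Put

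$$f_i(x)=a_i\cdot x+\tfrac12\|x\|^2+p_i(x),\qquad p_i(x)=e^{-\|x\|^2}\sum_\gamma\xi_{i,\gamma}\frac{x^\gamma}{|\gamma|!},$$

where $\gamma$ runs over all multi-indices and the $\xi_{i,\gamma}$ are independent standard normal variables. Almost surely, each $p_i$ is entire.

Since $\sup_{s\ge0}s^ke^{-s^2}\le\sqrt{k!}$, the $C^2(\mathbb R^n)$-norms of the functions $x^\gamma e^{-\|x\|^2}/|\gamma|!$ are summable. Hence the event

$$\mathcal G=\{\|p_i\|_{C^2(\mathbb R^n)}\le\delta\ \text{ for all }i\}$$

has positive probability for every $\delta>0$. Indeed, the tails are small with positive probability by Markov's inequality, and so, independently, are the finitely many remaining terms. We fix a sufficiently small $\delta=\delta(n)$. The distribution in Theorem 3 is the law of $f=\max f_i$ conditioned on $\mathcal G$.

Consider the optimality system in $X=(x,\lambda,\omega)$:

$$\Phi(X)=\Big(\sum\lambda_i\nabla f_i(x),\ \ \sum\lambda_i-1,\ \ (f_i(x)-\omega)_{i}\Big)=0. \tag{14}$$

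When all $p_i$ vanish, it has the solution $X^0=(0,(1/m,\dots,1/m),0)$. The Jacobian there is

$$J(\dot x,\dot\lambda,\dot\omega)=\Big(\dot x+\sum\dot\lambda_ia_i,\ \ \sum\dot\lambda_i,\ \ (a_i\cdot\dot x-\dot\omega)_i\Big).$$

It is invertible. Indeed, on its kernel the last block forces $\dot\omega=0$ and $\dot z=0$, and the first two blocks then force $\dot y=0$ and $\dot\lambda=0$.

On $\mathcal G$ we have $\Phi(X^0)=O(\delta)$ and $D\Phi(X)=J+O(\delta+\|X-X^0\|)$. By the contraction principle, (14) has a solution within $O(\delta)$ of $X^0$. Its multipliers are positive, so its first component is the minimizer $x^*$. Moreover $\|x^*\|\le1/2$, the pieces are strongly convex, and $f\in\mathcal F(u,v)$.

Fix the random seed of the method; all estimates below are uniform in it. Fix $N$ and a word $\iota\in\{0,\dots,v\}^N$. In the *$\iota$-run*, the $j$th query $x_j$ is answered with the value and gradient of $f_{\iota_j}$, whether or not this piece is active. Put $x_{N+1}=\hat x_N$. The first $N$ calls of the true run coincide with the $\iota$-run for one of the $m^N$ words.

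An object is *known at time $j$* if it is a Borel function of the first $j-1$ answers of the $\iota$-run. A *test at time $j$* consists of a number $s_j>0$, depending only on $N$ and $\iota$, and an affine function

$$\ell_j(x)=\frac{\nu_j\cdot(x-x_j)}{\max\{1,|\nu_j\cdot x_j|\}},$$

where the unit vector $\nu_j$ is known at time $j$. The test *holds* if $|\ell_j(x^*)|\ge e^{-s_j}$. In that case $\|x_j-x^*\|\ge e^{-s_j}$.

For $u=0$, let $\chi>0$ be the minimum of $\max_{i\in W}|\nu\cdot a_i|$ over nonempty index sets $W$ and unit vectors $\nu\in\operatorname{span}\{a_i:i\in W\}$.

**Lemma 3.** *Let an index $i$ and a multiset $I$ of at most $2N$ times preceding $j$ be known at time $j$. Let tests be given at time $j$ and at the times in $I$, with*

$$s_j\ge N^2+\sum_{l\in I}s_l. \tag{15}$$

*Put $R(x)=e^{-\|x\|^2}\prod_{l\in I}\ell_l(x)$, and assume one of the following:*

*(A) $\nu_j\in\mathbb R^u\times\{0\}$ and $P=\ell_jR$;*

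*(B) $u=0$, $|\nu_j\cdot a_i|\ge\chi$ and $P=R$.*

*Suppose that $P$ and $\nabla P$ vanish at every $x_l$ with $l<j$ and $\iota_l=i$. Let $E$ be the event that $\mathcal G$ occurs, all tests in $I$ hold, and the test at time $j$ fails. Then $\Pr(E)\le e^{-N^2/2}$ for $N\ge N_0(n)$.*

*Proof.* Condition on all coefficients with $|\gamma|>2N+1$. The remaining ones form a finite-dimensional standard Gaussian vector $\xi$. Each answer is an affine function of $\xi$, and this function is determined by the earlier answers. By induction, the law of $\xi$ given the first $j-1$ answers is the standard Gaussian law on the affine subspace compatible with them.

Replacing $f_i$ by $f_i+\theta P$ changes $\xi$ by $\theta\pi$, where $\pi\ne0$ is known at time $j$. The vanishing assumption says that $\pi$ is parallel to this subspace. The absolute values of the coefficients of each $\ell_l$ sum to at most $1+\sqrt n$. Hence

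$$\|\pi\|\le(2N+1)!\,(1+\sqrt n)^{2N+1}.$$

On each line $\xi+\theta\pi$ in the subspace, the conditional density of $\theta$ is at most $\|\pi\|$. It is therefore enough to show that two points of $E$ on such a line differ by $|\theta|=O(e^{-N^2})$.

If $|\nu_j\cdot x_j|>1$, then $|\ell_j(x^*)|\ge1/2$, and the test cannot fail. So assume $\nabla\ell_j=\nu_j$. Take two instances in $E$ whose $i$th pieces are $f_i$ and $f_i+\theta P$. They have the same tests up to time $j$. Let $X=(x,\lambda,\omega)$ and $X'=(x',\lambda',\omega')$ be their solutions of (14). By the definition of $E$ and (15),

$$|\nu_j\cdot(x'-x)|<2e^{-s_j},\qquad |R(x)|\ge e^{N^2-s_j-1}. \tag{16}$$

*Case (A).* Let $\Phi'$ be the map (14) of the second instance, and let $\mathbf e_i$ be the $i$th coordinate vector of $\mathbb R^m$. Then

$$\Phi'(X')=0,\qquad \Phi'(X)=\theta\big(\lambda_i\nabla P(x),\,0,\,P(x)\mathbf e_i\big).$$

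Integrating $D\Phi'$ along the segment from $X$ to $X'$ gives

$$X'-X=-\theta\,\big(J^{-1}+O(\delta)\big)\big(\lambda_i\nabla P(x),\,0,\,P(x)\mathbf e_i\big).$$

By (15), $|\ell_j(x)|\le e^{-N^2}$, and $|\ell_j(x)/\ell_l(x)|\le e^{-N^2}$ for $l\in I$. Consequently

$$P(x)=R(x)\,O(e^{-N^2}),\qquad \nabla P(x)=R(x)\big(\nu_j+O(Ne^{-N^2})\big).$$

Since $J(\nu_j,0,0)=(\nu_j,0,0)$ and $\lambda_i=1/m+O(\delta)$, we obtain

$$\nu_j\cdot(x'-x)=-\theta R(x)\big(1/m+O(\delta+Ne^{-N^2})\big).$$

*Case (B).* Use only the $n+1$ equations $f_l(x)=\omega$, in the unknowns $(x,\omega)$. Their Jacobian at the unperturbed solution is $(\dot x,\dot\omega)\mapsto(a_l\cdot\dot x-\dot\omega)_l$. It is invertible, and it maps $(\frac nma_i,-\frac1m)$ to $\mathbf e_i$. The same integration gives

$$\nu_j\cdot(x'-x)=-\theta R(x)\big(\tfrac nm\,\nu_j\cdot a_i+O(\delta)\big).$$

In both cases the last factor is bounded away from zero when $\delta$ is small and $N$ is large. Now (16) gives $|\theta|=O(e^{-N^2})$. Thus $\Pr(E)=O(\|\pi\|e^{-N^2})$, which is at most $e^{-N^2/2}$ for large $N$. □

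Suppose that for each $N$ and each word we have a family of tests that includes time $N+1$, with each test satisfying Lemma 3 relative to earlier tests of the family. Consider the first test that fails. The probability that $\mathcal G$ occurs and some test fails for some word is at most

$$m^N(N+1)e^{-N^2/2}.$$

This is summable in $N$. By the Borel–Cantelli lemma, almost surely on $\mathcal G$, all tests hold for all words once $N$ is large. In particular, the true run satisfies $\|\hat x_N-x^*\|\ge e^{-s_{N+1}}$, with $s_{N+1}$ taken for its own word.

It remains to construct the tests. All choices of orthogonal vectors below can be made Borel by Gram–Schmidt orthogonalization.

*Proof of (10).* Some index $i$ occurs $k\le N/m$ times in the word $\iota$. We place tests only at these times and at time $N+1$. Renumber these times as $1,\dots,k+1$, and put $\bar u=\max\{u,1\}$.

If $u\ge1$, choose $\nu_j\in\mathbb R^u\times\{0\}$ orthogonal to $x_j-x_l$ for all $l\ge1$ with $j-u<l<j$. This is possible because there are at most $u-1$ conditions. If $u=0$, take $\nu_j=a_i$. In either case, $\ell_j$ vanishes at all $x_l$ with $j-\bar u<l\le j$.

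Let $I_j$ be the multiset of positive terms of the two progressions

$$j-\bar u,\ j-2\bar u,\ \dots\qquad\text{and}\qquad j-1,\ j-1-\bar u,\ \dots$$

Suppose that $u\ge1$. Every $x_l$ with $l<j$ is a zero of a factor indexed by the first progression or by $j$ itself. It is also a zero of a factor indexed by the second progression. So $P=\ell_jR$ vanishes there together with its gradient, and (A) applies. If $u=0$, then $I_j$ contains each $l<j$ twice, and (B) applies.

Define $s_j=N^2+\sum_{l\in I_j}s_l$. For $j\le\bar u$ this gives $s_j=jN^2$. For $j>\bar u$, the multiset $I_j$ is $I_{j-\bar u}$ with $j-1$ and $j-\bar u$ added. Hence

$$s_j=s_{j-1}+2s_{j-\bar u}.$$

The characteristic equation of this recurrence has the root $\beta_u$. By induction, $s_j\le\bar uN^2\beta_u^{\,j-1}$. Taking $j=k+1$ proves (10).

*Proof of (11).* Now $u=0$ and $m=n+1$. Put

$$\Lambda=\lceil\log_2m\rceil,\qquad w=\lceil\sqrt{m\Lambda}\,\rceil,\qquad d=m-2w.$$

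For large $n$ we have $5<w\le n$ and $d>0$. Define $\sigma=\sigma_n$ by $2\sigma^{-d}=1-5/w$. Then $\sigma^m\ge2$ and $\sigma^m=2+O(\sqrt{\ln n/n})$. We place a test at every time $j\le N+1$, with $s_j=wN^2\sigma^j$.

Choose a set $W_j$ of $w$ indices, depending only on $\iota$ and $j$, such that each of them

- does not occur at the $d$ times preceding $j$;
- occurs at most $w$ times among the $\Lambda m$ times preceding $j$.

The first condition excludes at most $d$ indices. The second excludes at most $\Lambda m/w\le w$. So at least $w$ indices remain.

The vectors $a_i$, $i\in W_j$, are linearly independent. We can thus choose a unit vector $\nu_j$ in their span so that $\ell_j$ also vanishes at the $w-1$ most recent earlier queries of the piece $\iota_j$, or at all of them if there are fewer. At time $N+1$ no such condition is imposed. Take $i\in W_j$ with $|\nu_j\cdot a_i|\ge\chi$.

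List the occurrences of $i$ before time $j$, starting with the most recent. Keep those in positions $1,w+1,2w+1,\dots$, and let $I$ contain each kept time twice. Then $R$ and $\nabla R$ vanish at all earlier queries of the piece $i$.

The first kept time is less than $j-d$, and the second is less than $j-\Lambda m$. Each further one is smaller than its predecessor by at least $w$. Moreover $\sigma^{-\Lambda m}\le1/m$ and $\sigma^{-w}\le2^{-w/m}\le1-w/(2m)$. Therefore

$$\sum_{l\in I}s_l\le2s_j\Big(\sigma^{-d}+\frac{\sigma^{-\Lambda m}}{1-\sigma^{-w}}\Big)\le s_j\Big(1-\frac5w+\frac4w\Big)\le s_j-N^2 .$$

This is (15), so Lemma 3 applies in case (B). Finally, $s_{N+1}\le nN^2\sigma^{N+1}$, which proves (11) and completes the proof of Theorem 3. □

The word is fixed in each $\iota$-run. Consequently, Theorem 3 remains true if the oracle also names the piece whose gradient it returns.

## 4 Test Problems

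We evaluate (9) for the dimensions of the two examples in [2]. No numerical experiments are reported. The lower bounds on the number of calls concern the classes containing these examples. They do not concern the individual functions, whose quadratic data a special method could exploit.

### 4.1 Half-and-half function

This function on $\mathbb R^8$ has the form (3), with $h(x)=\sum x_i^2/i^2$, $F(x)=(x_1,x_3,x_5,x_7)$ and $K$ the unit ball. Thus $u=v=4$. From $\alpha_4>1.248$ and $\beta_4<1.544$ we get

$$1.045<\tau(4,4)<1.091 .$$

On this class, the optimal asymptotic cost of doubling the number of correct digits lies between 7.9 and 15.7 calls.

### 4.2 MAXQUAD problem

Here $n=10$, and the subdifferential at the solution is reported to have dimension three [6]. So $u=7$ and $v=3$. From $\alpha_7>1.194$ and $\beta_7<1.343$ we get

$$1.045<\tau(7,3)<1.077 .$$

On this class, the optimal cost of a doubling lies between 9.3 and 15.7 calls.

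## 5 Conclusions

At a non-degenerate non-smooth minimum, the optimal cost of doubling the number of correct digits is of order $(u+1)(v+1)/\ln(u+2)$ calls. For fixed $n$, Theorem 1 shows that its maximum over $v$ is $(1+o(1))(\ln2)\,n^2/(4\ln n)$. Memory, randomization and analyticity of the pieces do not remove this cost. At a kink on a line, the optimal order is $\sqrt3$.

Two questions remain open. The exact value of $\tau(u,v)$ is determined here only for $n=1$. Also, the hard instances use a simplex as the set $K$ in (3), and a particular curved set, such as a ball, may permit a higher order.
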